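# The Horizon Cost of Reward-Agnostic Counterfactual Augmentation with Faithful Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based counterfactual data augmentation (MoCoDA) fits a dynamics model, generates transitions from it, and only then attaches the reward of the target task. We ask what this order of operations costs. We study finite, locally factored MDPs with known structure and effective horizon $H\ge 10$, and an agent that plans optimally in the fitted model over all states and actions. Call a model *faithful* if it reproduces the deterministic mechanisms of the environment.

Our main result is that every procedure that fits a faithful model without knowing the task needs, in the worst case, $\Omega(H^3/\epsilon)$ samples per parent configuration to yield an $\epsilon$-optimal policy, for $\epsilon\le H/2000$. The model need not be factored and may treat the stochastic mechanisms in any way. Up to polylogarithmic factors in the size of the problem, we show that (1) the optimal sample complexity of such procedures is $H^3/\epsilon^2+H^3/\epsilon$, which the count-based model attains, and (2) a faithful factored model fit *with* the reward needs only $H^3/\epsilon^2$. At constant relative accuracy, withholding the task therefore raises the sample complexity from $H$ to $H^2$. With independent samples at every state-action pair, no such gap exists.

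## 1 Introduction

An agent that knows the causal structure of its environment can use one observation in many places. Once it has seen how a mechanism responds to its parents, it can imagine the same response in every state where those parents take the same values. Pitis, Creager, Mandlekar and Garg [1] build MoCoDA on this idea. They fit a locally factored model of a reward-free MDP, sample counterfactual transitions from it, label them with a target reward, and train a reinforcement learning (RL) agent on the result.

Their theory bounds the $\ell_1$ error of the model. Combined with the simulation lemma, it gives an $\epsilon$-optimal policy from $\tilde O(k^2|c_i|H^4/\epsilon^2)$ samples per parent configuration, where there are $k$ mechanisms with $|c_i|$ outcomes each. If counterfactual transitions were as useful as real ones, $\tilde O(H^3/\epsilon^2)$ would suffice [5]. In this paper we show that no faithful model fit without the task reaches that rate at every accuracy.

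An example shows the obstruction. A sailor in harbor observes a wind, and may either sail with it or pay a fee and wait for another. A prize is won if the wind used to depart blows again at sea. Real winds almost never repeat, so it is best to leave at once. A model built from $n$ recorded winds believes that those winds do repeat, and that one of them is about to blow. Every real wind is unfamiliar and looks worthless, so the sailor keeps paying. The error in each decision is only of order $H^2/n$, but it is made about $H$ times.

One might try to repair the model by smoothing it, or by using different samples in harbor and at sea. We construct one environment in which all faithful repairs fail.

We make three contributions.

**A.** We prove that every faithful, reward-agnostic fitting procedure has worst-case policy loss $\Omega(H^3/n)$ when $n\ge H^2$ (Theorem 1). This is our main result.

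**B.** We show that the count-based model of [1] has loss $\tilde O(\sqrt{H^3/n}+kH^3/n)$ (Theorem 2). Within this class of procedures, its dependence on $H$ and $n$ is optimal up to logarithms.

**C.** We give a faithful, locally factored model that uses the reward and needs only $\tilde O(k^2H^3/\epsilon^2)$ samples per configuration (Theorem 3).

## 2 Preliminaries

### 2.1 Background

We consider a finite MDP $\langle\mathcal S,\mathcal A,P,\gamma\rangle$ with $H=1/(1-\gamma)$ and rewards in $[0,1]$. We write $V^\pi$ and $V^*$ for true values, and $PV(s,a)$ for the mean of $V$ under $P(\cdot|s,a)$. For a model $\tilde P$, the optimal value functions are $\tilde V$ and $\tilde Q$. The letters $c,C$ denote positive absolute constants.

**Locally Factored Dynamics.** The state consists of $k$ variables, each with at least two values, so $k\le\log_2|\mathcal S|$. A *structure* partitions $\mathcal S\times\mathcal A$ into $m$ neighborhoods and gives each variable a parent set in each neighborhood [1, 2]. The structure is known.

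A *configuration* $u$ consists of a neighborhood, a variable, and values that its parents can take there. Each pair $(s,a)$ activates $k$ configurations, and
$$P(\cdot|s,a)=p_{u_1(s,a)}\otimes\dots\otimes p_{u_k(s,a)}.$$
There are $D\le k|\mathcal S||\mathcal A|$ configurations. As in Theorem 1 of [1], the data consist of $n$ independent samples from each $p_u$. The *count-based model* $\hat P$ replaces each $p_u$ by its empirical distribution.

**Fitting Procedures.** A fitting procedure is a possibly randomized map from the data to a transition kernel $\tilde P$. The kernel need not be factored.

- The procedure is *reward-agnostic* if it is not given the task, meaning the reward and the initial state.
- It is *faithful* if, whenever $p_{u_i(s,a)}$ is a point mass, the $i$-th marginal of $\tilde P(\cdot|s,a)$ is that point mass.

Any procedure that only reweights, resamples or recombines the outcomes observed at the active configurations is faithful. This includes the count-based model, bootstrapping, sample splitting and leave-one-out schemes. A simulator with known deterministic physics and an arbitrary learned, state-dependent noise model is also faithful. So is the empirical kernel of a dataset drawn from a faithful model, provided it covers every state-action pair.

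**Policy Loss.** We idealize the remaining steps of MoCoDA: the parent distribution covers all of $\mathcal S\times\mathcal A$, and the RL algorithm solves the resulting MDP. We define
$$\mathrm{Loss}(\tilde P)=\max\{\|V^*-V^\pi\|_\infty:\ \pi:\mathcal S\to\mathcal A\text{ is optimal for }(\tilde P,r)\}.$$
Guarantees concern one pair $(P,r)$ at a time, fixed before the data are drawn.

### 2.2 Related Work

**Planning in a Learned Model.** With independent samples at each state-action pair, the minimax number per pair is $\tilde\Theta(H^3/\epsilon^2)$ [3, 4]. Li et al. [5] show that the count-based model, with a tiny tie-breaking perturbation of the reward, attains it for all $\epsilon\le H$. A model-free method now does so too [6].

For factored MDPs [7], Lu et al. [8] give bounds of order $H^3/\epsilon^2$ per configuration for count-based planning and variance-reduced Q-learning. Our additional term dominates only when $\epsilon>1$. Lu [9] covers all $\epsilon\le H$ for a fixed finite library of policies, with a cost logarithmic in the size of the library. We know of no earlier lower bound that separates reward-agnostic from reward-aware models in this setting.

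**Using the Reward to Fit the Model.** Value-aware model learning [10, 11] is usually motivated by limited model capacity. Our separation is statistical and holds with no capacity limit. Reward-free exploration [12] has its own extra cost, but that cost comes from requiring success on all rewards simultaneously. We require success on only one.

**Techniques.** Our environment uses directions in convex position to make paths unique, an idea from Behrend [13] and Hesse [14]. Theorem 2 applies the stability inequality of Bousquet et al. [15], which Lu et al. [16] have already used to obtain Bernstein bounds for empirical Bellman targets. We include it to show that Theorem 1 is tight.

Theorem 3 uses multiplicative updates [17] and a description-length argument [18]. It also uses a hierarchy of sample blocks in which corrections become rarer toward the top, a principle that appears in the work of Gribelyuk et al. [19] on adaptive data analysis. We need relative-error guarantees for many distributions at once, and we prove that version directly.

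## 3 Limits of Reward-Agnostic Models

### 3.1 A Lower Bound for Every Faithful Model

**Theorem 1.** *Let $H\ge10$ and let $n\ge H^2$ be an integer. There is a structure with $k=m=2$ and $|\mathcal S||\mathcal A|\le n^C$ such that the following holds. For every faithful, reward-agnostic procedure that uses at most $n$ samples per configuration, there are dynamics $P$, a reward $r$ and a state $s_0$ for which, with probability at least $0.9$,*
$$V^*(s_0)-V^\pi(s_0)\ \ge\ \frac{H^3}{800\,n}$$
*for every policy $\pi$ that only takes actions satisfying $\tilde Q(s,a)\ge\tilde V(s)-H^2/(200n)$. In particular, this holds for every optimal policy of the model.*

*Sketch of Proof.* We use the sailing example, with real winds uniform on a large unknown set. At the harbor, the model must either predict recorded winds or invent new ones. Invented winds are almost all impossible, and the task offers a prize for seeing an impossible wind in harbor. A model that invents winds therefore expects to gain by waiting.

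Suppose instead that the model predicts recorded winds. Each wind moves the boat along a long line, and the model does not know which position is the harbor. For a given wind, only one position on each line can be the last at which that wind is likely. At a random harbor, every likely recorded wind is therefore likely again further along its line, and the model again expects to gain by waiting. The full proof is in Appendix A. ∎

**Remark 3.1.** Exact faithfulness can be relaxed slightly. Suppose the model mispredicts the deterministic variables with probability at most $1/(400n)$ at each $(s,a)$. Correcting those predictions changes all values by at most $H^2/(400n)$. The optimal policies of the original model then satisfy the condition of Theorem 1 for the corrected one.

**Remark 3.2.** The bound also applies to the total number $N$ of transitions, the quantity in Corollary 1 of [1]. Add a variable $z\in\{1,\dots,D_0\}$ that never changes and is the only parent of a fresh wind. If $D_0$ is at least the original number of configurations, the new structure has $D\le4D_0$. When the sampled state-action pairs are fixed in advance, some $z$ receives at most $N/D_0$ samples. The proof applies at that $z$, with the other wind laws held fixed. Hence loss $\epsilon\le H/2000$ requires $N=\Omega(DH^3/\epsilon)$.

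### 3.2 The Count-Based Model Meets the Lower Bound

**Theorem 2.** *Let $\iota=\log(8|\mathcal S||\mathcal A|/\delta)$. For every structure, dynamics and reward, with probability at least $1-\delta$,*
$$\mathrm{Loss}(\hat P)\le C\left(\sqrt{\frac{H^3\iota}{n}}+\frac{kH^3\iota\log(2n)}{n}\right).$$

*Sketch of Proof.* Replacing one sample at every configuration moves the model's value function by at most $kH^2/n$. This stability gives a Bernstein bound for the model's prediction of its own value function. A total variance argument turns that into a bound on the loss. The full proof is in Appendix B. ∎

The number of outcomes $|c_i|$ now enters only through $\iota$.

## 4 Fitting the Model with the Reward

To produce a good policy, a model only has to predict its own optimal value function well. That function changes whenever the model is corrected, so we need a model that passes tests which depend on the model itself.

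Let $p_u$ be a distribution on a set $\mathcal Y_u$ of size at most $Y$. A *test* is a pair $(u,B)$ with $B\subseteq\mathcal Y_u$. A *test rule* $F$ is a known map that assigns a list of at most $M$ tests to each family of distributions $q=(q_u)$.

**Lemma 1.** *Let $\alpha,\delta\in(0,1)$ and $\lambda=\log(8DYM/(\alpha\delta))$. Given $F$ and $n\ge C\lambda^6/\alpha^2$ samples per configuration, one can output $q$ such that, with probability at least $1-\delta$,*
$$\left|\sqrt{q_u(B)}-\sqrt{p_u(B)}\right|\le\alpha\qquad\text{for all }(u,B)\in F(q).$$
*Moreover, $q_u=p_u$ whenever $p_u$ is a point mass.*

Appendix C gives the algorithm and its proof. We use it in place of the count-based fit, repeating three steps until no correction is needed.

**Step 1.** Solve the current factored model for the target reward.

**Step 2.** Take as tests all one-variable slices of the level sets of its value function.

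**Step 3.** Compare consecutive batches of data on these tests, and reweight the model where they disagree.

The final model can be used for augmentation exactly as in [1].

**Theorem 3.** *Let $0<\epsilon\le H$ and $\iota_*=\log(8|\mathcal S||\mathcal A|H^2/(\epsilon\delta))$. There is a faithful procedure that is given the reward, outputs a model with the known structure, and achieves $\mathrm{Loss}(\tilde P)\le\epsilon$ with probability at least $1-\delta$ whenever*
$$n\ge Ck^2H^3\iota_*^7/\epsilon^2.$$

*Sketch of Proof.* Accuracy on slices gives accuracy on level sets at every $(s,a)$. Integrating over levels gives a Bernstein bound without the stability term of Theorem 2. The full proof is in Appendix D. ∎

To compare the two kinds of procedure, consider all structures with $|\mathcal S||\mathcal A|\le(H^3/\epsilon)^{C_0}$, for a large constant $C_0$. Let $n_{\rm agnostic}$ be the least $n$ for which each such structure has a faithful, reward-agnostic procedure that achieves loss at most $\epsilon$ with probability at least $3/4$ for every $(P,r)$. Define $n_{\rm aware}$ in the same way for faithful procedures that are given the reward.

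**Corollary 1.** *For $H\ge10$ and $0<\epsilon\le H/2000$, up to factors polylogarithmic in $H^3/\epsilon$,*
$$n_{\rm agnostic}=\tilde\Theta\left(\frac{H^3}{\epsilon^2}+\frac{H^3}{\epsilon}\right),\qquad n_{\rm aware}=\tilde\Theta\left(\frac{H^3}{\epsilon^2}\right).$$

At $\epsilon=H/2000$, these are $\tilde\Theta(H^2)$ and $\tilde\Theta(H)$.

## 5 Conclusion

We determined, up to logarithmic factors, how the sample complexity of MoCoDA with a faithful model and optimal planning depends on the horizon and the accuracy. Among reward-agnostic fits, the count-based model is already optimal. A fit that uses the reward can save a further factor of $H$.

The results have limits. They are tabular and worst-case, and the hard environment has a large polynomial size. The logarithmic factors include powers of $\log|\mathcal S|$, so we do not determine the dependence on $k$. The procedure of Section 4 works with the full state space. Finally, Theorem 1 does not cover models that substantially distort deterministic mechanisms, or planners that add penalties or exclude actions. Whether such reward-agnostic methods can remove the $H^3/\epsilon$ term remains open.

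## A Proof of Theorem 1

### A.1 The Environment and the Task

Set
$$\ell=40n,\qquad J=400n^2,\qquad w=4000\,n\,\ell(\ell+1)J,\qquad \phi=\frac{H^2}{200n}.$$
Positions lie in $\mathcal X=\{1,\dots,\ell\}\times(\mathbb Z/\ell w^2\mathbb Z)^2$. Winds lie in $[w]=\{1,\dots,w\}$, and wind $y$ has direction $v(y)=(1,y,y^2)$.

The first state variable is a position together with a phase, either *calm* or *windy*. The second is the wind. We write $(x,y)$ for a windy state, and $x^\circ$ for the calm state at $x$ whose wind variable equals $1$. Other calm states are never entered. The actions are $0,\dots,\ell-1$ and *hold*.

- From a calm state at $x$, every action leads to $(x,y)$ with $y\sim p$.
- From $(x,y)$, *hold* leaves the state unchanged.
- From $(x,y)$, action $a$ leads to $(x+av(y))^\circ$ if $x_1+a\le\ell$, and to $x^\circ$ otherwise.

The two phases are the neighborhoods. In the calm phase, the first variable is its own only parent and the wind has no parents. In the windy phase, both variables have the whole state and the action as parents. Thus $p$ belongs to a single configuration, all other mechanisms are deterministic, and $|\mathcal S||\mathcal A|\le n^C$.

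Let $T$ be a uniformly random $J$-element subset of $[w]$, and let $p$ be uniform on $T$. Independently, choose a harbor $o$ uniformly from $\mathcal X$, and put $s_0=o^\circ$. The goal states are
$$G=\{(o,y):y\notin T\}\ \cup\ \{(o+av(y),y):y\in T,\ 1\le a\le\ell-o_1\}.$$
The reward is $\mathbf 1\{s\in G\}-\phi\,\mathbf 1\{\text{the position is }o\}$. We rescale it to $[0,1]$ at the end.

**Lemma 2.** *If the boat leaves $o$ with wind $y$, it never returns to $o$, and every goal it can later visit has the form $(o+av(y),y)$.*

*Proof.* Every later position is $o+\sum_ja_jv(y_j)$ with $y_1=y$, all $a_j\ge1$, and $\sum_ja_j<\ell$. Its first coordinate exceeds $o_1$, so it is not $o$.

Suppose it equals $o+av(y')$ with $1\le a<\ell$. All coordinates of both displacements lie in $[0,\ell w^2)$, so $\sum_ja_jv(y_j)=av(y')$ holds over the integers. The three coordinates give $\sum_ja_j(y_j-y')^2=0$. Hence $y'=y$. ∎

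### A.2 Two Likely Events

A faithful model agrees with the rules above, except that it draws the wind at $(x^\circ,a)$ from some distribution $\tilde p_{x,a}$. In particular, Lemma 2 holds in the model.

Let $Z\subseteq T$ be the set of recorded winds, so $|Z|\le n$. Define the line
$$\Lambda(x,y)=\{x+av(y):a\in\mathbb Z,\ 1\le x_1+a\le\ell\}.$$
For fixed $y$, these lines partition $\mathcal X$ into sets of size $\ell$.

Condition on the data and on $\tilde P$. Because the procedure is reward-agnostic, $o$ is still uniform and independent of $T$. The set $T\setminus Z$ is a uniform $(J-|Z|)$-element subset of $[w]\setminus Z$, so it contains any given wind with probability at most $J/w$.

Call $y\in Z$ *heavy at $x$* if $\tilde p_{x,0}(y)\ge1/(4n)$. Let $\mathcal E_1$ be the event that $o_1<\ell$ and that every wind $y$ heavy at $o$ is also heavy at a later point of $\Lambda(o,y)$. For each $y\in Z$, each line has at most one last heavy point. Therefore
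$$\Pr(\mathcal E_1^c)\le(n+1)/\ell\le1/20.$$

Next, define
$$\eta=\sum_{y\in T\setminus Z}\ \sum_{x\in\Lambda(o,y)}\ \sum_{a\in\mathcal A}\tilde p_{x,a}(y).$$
A given $x$ lies on $\Lambda(o,y)$ with probability $\ell/|\mathcal X|$, so
$$\mathbb E\eta\le\frac Jw\cdot\frac{\ell}{|\mathcal X|}\sum_{x,a,y}\tilde p_{x,a}(y)=\frac{J\ell(\ell+1)}{w}=\frac1{4000n}.$$
By Markov's inequality, the event $\mathcal E_2=\{\eta\le1/(200n)\}$ fails with probability at most $1/20$.

By averaging, there is a fixed pair $(T,o)$ for which both events hold with probability at least $0.9$ over the data and the procedure. Fix this pair and assume both events.

### A.3 Values in the Model

**Waiting in harbor is worth at least $4\phi$.** For every wind $y$, sailing one unit shows that $\tilde V(o,y)\ge-\phi$. If $y\notin T$, holding forever gives $\tilde V(o,y)\ge(1-\phi)H$.

Now let $y$ be heavy at $o$. By $\mathcal E_1$, the boat can sail to a point $x$ with $(x,y)\in G$ and $\rho:=\tilde p_{x,0}(y)\ge1/(4n)$. There it can take action $0$ until $y$ appears, and then hold. The value $U$ of this plan at $x^\circ$ satisfies $U\ge\gamma\rho H+\gamma^2(1-\rho)U$. Hence
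$$U\ge\frac{\gamma\rho H}{2/H+\rho}\ge\frac{\gamma H^2}{12n},$$
because the middle expression increases with $\rho$, and $1/(4n)\le1/H$.

It follows that $\tilde V(o,y)\ge-\phi+\gamma^2H^2/(12n)$ whenever $y$ is heavy at $o$ or lies outside $T$. Under $\tilde p_{o,0}$, the recorded winds that are not heavy have mass at most $1/4$, and $T\setminus Z$ has mass at most $\eta\le1/4$. The remaining winds have mass at least $1/2$. Since $\gamma\ge0.9$,
$$\tilde V(o^\circ)\ge-2\phi+\frac{\gamma^3H^2}{24n}\ge4\phi.\tag{1}$$

**Leaving with an unrecorded real wind is worth at most $\phi$.** Let $y\in T\setminus Z$ and $x=o+av(y)$ with $1\le a\le\ell-o_1$. By Lemma 2, the first visit to a goal from $x^\circ$ requires drawing $y$ at a calm state on $\Lambda(o,y)$. Under any policy, this has probability at most $\eta$ per step. Thus
$$\tilde V(x^\circ)\le\sum_{t\ge0}\gamma^t\,t\eta\le\eta H^2\le\phi.\tag{2}$$

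By (1) and (2), at $(o,y)$ with $y\in T\setminus Z$, every action that leaves $o$ has $\tilde Q$-value at least $3\gamma\phi>2\phi$ below that of action $0$.

### A.4 Values in the Environment

Let $\pi$ only take actions that are within $2\phi$ of optimal in the model. Starting from $o^\circ$, it stays at $o$ and earns $-\phi$ per step until a wind in $Z$ is drawn. That happens by time $t$ with probability at most $tn/J$. Hence
$$V^\pi(o^\circ)\le-\phi H+2\sum_{t\ge0}\gamma^t\frac{tn}J\le-\phi H+\phi.$$
Leaving at the first opportunity gives $V^*(o^\circ)\ge-2\phi$. The loss is therefore at least $\phi(H-3)\ge\phi H/2$.

Finally, replace $r$ by $(1+r)/2\in[0,1]$. This halves all value differences. The action tolerance becomes $\phi=H^2/(200n)$, and the loss is at least $\phi H/4=H^3/(800n)$. ∎

## B Proof of Theorem 2

Let $\sigma_{s,a}(V)$ be the standard deviation of $V$ under the true $P(\cdot|s,a)$. We use two lemmas. The first is a form of the total variance argument of [3].

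**Lemma 3.** *If $|(P-\tilde P)\tilde V(s,a)|\le\zeta\,\sigma_{s,a}(\tilde V)+\omega$ for all $(s,a)$, then*
$$\mathrm{Loss}(\tilde P)\le7\zeta H^{3/2}+4\zeta^2H^2+4H\omega.$$

*Proof.* Write $e=|(P-\tilde P)\tilde V|$ and $U=H-\tilde V\in[0,H]$. The Bellman equation gives $\tilde V\ge r+\gamma P\tilde V-e$ for every action. Hence $PU\ge U-1-e$, and
$$(PU)^2\ge U^2+2U(PU-U)\ge U^2-2H(1+e).$$
It follows that
$$\sigma^2(\tilde V)=PU^2-(PU)^2\le\gamma PU^2-U^2+3H+2He.$$

Fix any policy and initial state, and let $E=\mathbb E\sum_t\gamma^te(s_t,a_t)$ under the true dynamics. Telescoping the last display gives $\mathbb E\sum_t\gamma^t\sigma^2_{s_t,a_t}(\tilde V)\le3H^2+2HE$. By Cauchy–Schwarz,
$$E\le\zeta\sqrt{3H^3+2H^2E}+H\omega\le\zeta\sqrt{3H^3}+E/2+\zeta^2H^2+H\omega.$$
So $E\le E_0:=2\sqrt3\,\zeta H^{3/2}+2\zeta^2H^2+2H\omega$.

Summing $\tilde V\ge r+\gamma P\tilde V-e$ along a true optimal policy gives $V^*-\tilde V\le E_0$. Along an optimal policy $\pi$ of the model we have $\tilde V\le r+\gamma P\tilde V+e$, which gives $\tilde V-V^\pi\le E_0$. Adding the two bounds proves the lemma. ∎

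**Lemma 4** (Theorem 4 of [15], centered case). *Let $g_1,\dots,g_n$ be functions of independent variables $\xi_1,\dots,\xi_n$, with $\mathbb E[g_t|\xi_t]=0$ and $\mathbb E[g_t|\xi_{-t}]=0$. Suppose that changing any one variable other than $\xi_t$ changes $g_t$ by at most $\beta$. Then, for $p\ge2$,*
$$\Big\|\sum_tg_t\Big\|_{L^p}\le12\sqrt2\,pn\beta\lceil\log_2n\rceil.$$

*Proof of Theorem 2.* Let $\xi_t$ collect the $t$-th sample of every configuration, and let $\hat V$ be the optimal value function of $\hat P$. Changing $\xi_t$ moves each $\hat P(\cdot|s,a)$ by at most $k/n$ in total variation. It therefore moves $\hat V$ by at most $\beta=kH^2/n$.

Put $\bar V=\mathbb E\hat V$ and $W=\hat V-\bar V$. By McDiarmid's inequality, except with probability $2|\mathcal S|e^{-\iota}$,
$$\|W\|_\infty\le\beta\sqrt{n\iota}.\tag{3}$$

Fix $(s,a)$. The entries of $\xi_t$ at its $k$ configurations form a state $s'_t\sim P(\cdot|s,a)$. Let $\check P$ be the empirical distribution of $s'_1,\dots,s'_n$. Following [20], shift each of the $k$ sample lists cyclically by its own offset. The average of $\check P$ over all offsets is $\hat P(\cdot|s,a)$. Shifts preserve both $\hat V$ and the law of the data. By convexity, the moment and exponential moment bounds that we use for $\check P$ also hold for $\hat P$.

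Bernstein's inequality thus gives, except with probability $2e^{-\iota}$,
$$|(\hat P-P)\bar V(s,a)|\le\sigma_{s,a}(\bar V)\sqrt{2\iota/n}+H\iota/n.\tag{4}$$

To handle $W$, let $W_t=\mathbb E[W|\xi_{-t}]$ and $g_t=W_t(s'_t)-PW_t(s,a)$. The function $W_t$ has mean zero and is independent of $\xi_t$, so both conditional means in Lemma 4 vanish. The bounded differences of $g_t$ are at most $2\beta$. Since $\|W-W_t\|_\infty\le\beta$, Lemma 4 with $p=\iota$ gives
$$\|(\check P-P)W(s,a)\|_{L^\iota}\le C\beta\iota\log(2n).$$
By Markov's inequality, with a larger $C$ and except with probability $e^{-\iota}$,
$$|(\hat P-P)W(s,a)|\le C\beta\iota\log(2n).\tag{5}$$

With probability at least $1-\delta$, (3), (4) and (5) hold for all $(s,a)$. Since $\sigma_{s,a}(\bar V)\le\sigma_{s,a}(\hat V)+\|W\|_\infty$, Lemma 3 applies with $\zeta=\sqrt{2\iota/n}$ and $\omega=C\beta\iota\log(2n)$. ∎

## C Proof of Lemma 1

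For a measure $\mu$ and a function $f$, we write $\mu[f]$ for the integral and $f\cdot\mu$ for the reweighted measure. Set
$$L=\lceil C_1\lambda\rceil,\qquad\kappa=\Big(\frac{\alpha}{30L}\Big)^2,\qquad b=2\log\frac{4Y}\kappa,\qquad K=\frac{LD(b+2)}\kappa.$$
Since $\log K=O(\lambda+\log L)$, we can fix the constant $C_1$ so that $2^{L-1}>K$. Split the samples of each configuration into $L+1$ batches of size $n_0\ge C\lambda^5/\alpha^2$.

### C.1 The Algorithm

**Screening.** If the first batch at $u$ is constant, set $q_u$ to that point mass. This gives $q_u=p_u$ whenever $p_u$ is a point mass.

The probability of selecting a point of true mass below $1-\alpha^2$ at some $u$ is at most $D(1-\alpha^2)^{n_0-1}\le\delta/3$. Otherwise the selected point masses pass every test, because $|\sqrt x-\sqrt{x'}|\le\sqrt{|x-x'|}$. We condition on this batch and work only with the remaining configurations and their tests.

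**The model.** We suppress the index $u$ where possible. Let $\hat p_1,\dots,\hat p_L$ be the empirical distributions of the other batches, and let $\hat p_0=0$. Let $\nu$ give mass $\kappa/(2Y)$ to each point. Define
$$h(t)=\min\{e^t,1+1/L\},\qquad\psi(t)=\int_0^th(z)\,dz.$$
The algorithm maintains functions $f_0,\dots,f_{L-1}$ on $\mathcal Y_u$, all initially zero. They define affine maps and measures
$$\Gamma_j\mu=h(f_j)\cdot\mu+e^{f_j}\cdot\nu,\qquad\mu_j=\Gamma_{L-1}\cdots\Gamma_j\hat p_j,\qquad\mu_L=\hat p_L.$$
The current model is $q=\mu_0/\mu_0(\mathcal Y_u)$. Since $\hat p_0=0$, it is determined by the functions $f_j$ alone. The current tests are $F(q)$ together with all pairs $(u,\mathcal Y_u)$.

**Moves.** Let $g_j=\frac13\prod_{i=j+1}^{L-1}h(f_i)$, which takes values in $[0,1]$. Each level $j$ and configuration $u$ has the potential
$$\Phi_j=\hat p_j[\psi(f_j)]+\nu[e^{f_j}-1]-\hat p_{j+1}[f_j].$$
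A *move* specifies a level $j$, the index of a current test $(u,B)$, and a step $\eta\in\kappa\mathbb Z\cap[-\frac12,\frac12]$. It adds $\eta g_j\mathbf 1_B$ to $f_j$ at $u$, and so changes only one potential. It is *admissible* if it lowers that potential by at least $\kappa$.

The algorithm repeatedly makes the first admissible move in a fixed order, and stops when there is none.

### C.2 Termination

Each potential starts at zero and never increases. Let $\bar f=\max\{0,\max f_j\}$. From $\Phi_j\le0$, $\psi\ge-1$ and $\nu[1]\le1$, we get
$$\nu[e^{f_j}]\le\bar f+2\le2e^{\bar f/2}.$$
If $\bar f>0$, the left side is at least $\kappa e^{\bar f}/(2Y)$. Hence $f_j\le b$ at all times, and so $\Phi_j\ge-b-2$. The algorithm therefore makes at most $K$ moves.

### C.3 The Final Model Agrees with the Last Batch

Fix a final test $(u,B)$ and a level $j$. Put
$$\varphi=g_j\mathbf 1_B,\qquad x=(\Gamma_j\hat p_j)[\varphi],\qquad x'=\hat p_{j+1}[\varphi]\le1.$$
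The function $\log h$ is nondecreasing and $1$-Lipschitz, so $\psi(t+z)-\psi(t)\le h(t)(e^z-1)$ for all real $t,z$. A move with step $\eta$ thus changes $\Phi_j$ by at most
$$(\Gamma_j\hat p_j)[e^{\eta\varphi}-1]-\eta x'\le\eta(x-x')+\eta^2x.$$

Let $d=|\sqrt x-\sqrt{x'}|$ and $z=\sqrt x+\sqrt{x'}\in[d,d+2]$. Suppose $d\ge3\sqrt\kappa$. The interval $[d/(4z),d/(2z)]\subseteq(0,\frac12]$ then has length at least $\sqrt\kappa/4\ge\kappa$. Choose an allowed step with $|\eta|$ in this interval and with the sign of $x'-x$. The potential falls by at least
$$|\eta|zd-\eta^2z^2\ge3d^2/16\ge\kappa,$$
which contradicts termination. So $d<3\sqrt\kappa$.

The linear part of $\Gamma_{L-1}\cdots\Gamma_{j+1}$ is multiplication by $3g_j$, and its constant part is a nonnegative measure. Hence $\mu_j(B)=3x+x_0$ and $\mu_{j+1}(B)=3x'+x_0$ for the same $x_0\ge0$. Their square roots differ by at most $\sqrt3\,d\le6\sqrt\kappa$. Summing over $j$ gives
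$$\left|\sqrt{\mu_0(B)}-\sqrt{\hat p_L(B)}\right|\le\alpha/5.\tag{6}$$

### C.4 The Last Batch Is Unlikely to Trigger a Move

Let $\tau=1/(6Lb)$. We first show that
$$e^{\tau t}+e^{-\tau\psi(t)}\le2\qquad\text{for all }t\le b.\tag{7}$$
For $t\le0$, put $z=1-e^t$. Since $\tau\le1/3$, the left side is
$$(1-z)^\tau+e^{\tau z}\le2-\tau(1-\tau)z^2/2+\tau^2z^2\le2.$$
For $0\le t\le b$, we have $1+t/(Lb)\le h(t)\le2$, so $t+t^2/(2Lb)\le\psi(t)\le2t$. The left side of (7) is then at most $2-\tau t^2/(2Lb)+3\tau^2t^2=2$.

Fix $1\le j\le L-1$. For a nonrandom family $f=(f_u)$ bounded above by $b$, let
$$X(f)=\sum_u\big(\hat p_{j+1,u}[f_u]-\hat p_{j,u}[\psi(f_u)]\big).$$
Independence, (7) and the AM–GM inequality give
$$\mathbb Ee^{\tau n_0X(f)}=\prod_u\big(p_u[e^{\tau f_u}]\;p_u[e^{-\tau\psi(f_u)}]\big)^{n_0}\le1.\tag{8}$$

Let $K_j$ be the number of moves at level $j$, and let $N_j=\sum_{i\ge j}K_i$, with $N_L=0$. Consider the final family $f_j$. A configuration with $t\ge1$ moves at level $j$ has $\Phi_j\le-\kappa t$. Since $\nu[1]\le\kappa/2$, it contributes at least $\kappa t/2$ to $X(f_j)$. Other configurations contribute zero. Thus
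$$X(f_j)\ge\kappa K_j/2.\tag{9}$$

Condition on batches $1,\dots,j-1$. Call the list of times and descriptions of all moves at levels $j-1$ and above the *record*. There are at most $R^t$ records with $t$ entries, where $R=KL(M+D)(1+1/\kappa)$.

The record determines the whole run. At a listed time we make the listed move, whose effect depends only on the current functions. At any other time we make the first admissible move at a level at most $j-2$, and stop if there is none. Admissibility at those levels involves only the batches on which we conditioned.

So if $N_{j-1}=t$, the final $f_j$ belongs to a set of at most $R^t$ families, each bounded above by $b$, and this set is independent of batches $j$ and $j+1$. By (8), (9) and a union bound,
$$\Pr(K_j>N_{j-1}/4)\le\sum_{t\ge1}\big(Re^{-\tau n_0\kappa/8}\big)^t\le\frac\delta{3L}.$$
The last inequality holds because $\log R=O(\lambda)$ and $1/(\tau\kappa)=O(\lambda^4/\alpha^2)$.

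With probability at least $1-\delta/3$, we therefore have $K_j\le N_{j-1}/4$ for all $1\le j\le L-1$. Backward induction from $N_L=0$ gives $N_j\le N_{j-1}/2$, since
$$N_j=K_j+N_{j+1}\le N_{j-1}/4+N_j/2.$$
Hence $N_{L-1}\le2^{-(L-1)}K<1$, and no move is made at level $L-1$.

### C.5 Accuracy

On this event, the run coincides with the run in which moves at level $L-1$ are forbidden. The latter run, and hence its final list of tests, is independent of batch $L$.

For a fixed set $B$, the Chernoff bound and the inequality $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(x'))\ge(\sqrt x-\sqrt{x'})^2$ give
$$\Pr\left(\left|\sqrt{\hat p_L(B)}-\sqrt{p(B)}\right|>\alpha/5\right)\le2e^{-n_0\alpha^2/25}.$$
A union bound over the at most $M+D$ final tests of that run costs at most $\delta/3$.

Together with (6), this gives $|\sqrt{\mu_0(B)}-\sqrt{p(B)}|\le2\alpha/5$ for every final test, including $B=\mathcal Y_u$. Normalization adds an error of
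$$\left|\sqrt{q(B)}-\sqrt{\mu_0(B)}\right|=\sqrt{q(B)}\,\left|1-\sqrt{\mu_0(\mathcal Y_u)}\right|\le2\alpha/5.$$
The total error is below $\alpha$, and the total failure probability is at most $\delta$. ∎

## D Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Given $q$, let $\tilde P$ be its factored model and $\tilde V$ its optimal value function. A *level set* is a set of the form $\{\tilde V\ge t\}$ or $\{\tilde V\le t\}$. At most $2|\mathcal S|$ of these are nonempty.

For each configuration $u$ of variable $i$, let $F(q)$ contain every test $(u,B)$ in which $B$ is obtained from a nonempty level set by fixing all variables except the $i$-th. We may take $M=2D|\mathcal S|^2$. Apply Lemma 1 with
$$\alpha=\theta/k,\qquad\theta=c\,\epsilon H^{-3/2}\iota_*^{-1/2}.$$
Here $\lambda=O(\iota_*)$, so the stated $n$ suffices. The resulting model is faithful. Assume that it passes its tests.

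Fix $(s,a)$ and a level set $E$, and replace the factors of $P(\cdot|s,a)$ by those of $\tilde P(\cdot|s,a)$ one at a time. Under a product measure, the square root of the probability of $E$ is the $L^2$ norm, over the other variables, of the square roots of its slice probabilities. By the triangle inequality, each replacement changes this quantity by at most $\alpha$. Suppressing $(s,a)$, we obtain $|\sqrt{P(E)}-\sqrt{\tilde P(E)}|\le\theta$, and so
$$|P(E)-\tilde P(E)|\le2\theta\sqrt{P(E)}+\theta^2.$$

Let $E_t^\pm=\{s':\pm(\tilde V(s')-P\tilde V(s,a))\ge t\}$. Integrating over $t\in[0,H]$, and using $P(E_t^\pm)\le1$ for $t\le\theta H$, gives
$$|(P-\tilde P)\tilde V|\le6\theta^2H+2\theta\sum_\pm\int_{\theta H}^H\sqrt{P(E_t^\pm)}\,dt.$$
We have $\sum_\pm\int_0^HtP(E_t^\pm)\,dt=\sigma_{s,a}^2(\tilde V)/2$. By Cauchy–Schwarz, the last term is at most $2\theta\sqrt{\log(1/\theta)}\,\sigma_{s,a}(\tilde V)$.

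Lemma 3 now applies with $\zeta=2\theta\sqrt{\log(1/\theta)}$ and $\omega=6\theta^2H\le\frac32\zeta^2H$. For small enough $c$ we have $\zeta\le\epsilon/(10H^{3/2})$. The loss is then at most $0.7\epsilon+0.1\epsilon^2/H\le\epsilon$. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorems 2 and 3, using $k\le\log_2|\mathcal S|$.

Apply Theorem 1 with $n=\lfloor H^3/(1000\epsilon)\rfloor\ge H^2$. The loss exceeds $\epsilon$ with probability at least $0.9$, so $n_{\rm agnostic}=\Omega(H^3/\epsilon)$.

The bound $\Omega(H^3/\epsilon^2)$ holds for all procedures, by the standard construction of [3]. From an initial state, two actions lead to two states with reward $1$. These fall into an absorbing zero-reward state with per-step probabilities $1/(2H)$ and $(1+\Delta)/(2H)$, in unknown order, where $\Delta=64\epsilon/H\le1$. The two action values differ by at least $\gamma^2\Delta H/8>\epsilon$, so an $\epsilon$-optimal deterministic policy identifies the order. The KL divergence between the two laws of the data is $O(n\Delta^2/H)$. By Pinsker's inequality, success with probability $3/4$ requires $n=\Omega(H^3/\epsilon^2)$. ∎
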